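\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vmargin=3cm,hmargin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\sign}{\mathrm{sign}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ent}{\mathrm{ent}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fM}{\mathsf{M}}
\newcommand{\fA}{\mathsf{A}}
\newcommand{\fR}{\mathsf{R}}
\newcommand{\fL}{\mathsf{L}}

\title{Convolutional Networks with Stride One Can Be Noise Sensitive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jonasson, Steif and Zetterqvist proved that a convolutional sign network with stride one and majority filters is noise stable, and conjectured that stability persists for random filters. We give counterexamples for every filter size. They rest on a new criterion for noise sensitivity of odd Boolean functions. For the depth $n$ network with filter $(1,1,-1)$ we find the whole transition: at noise level $\lambda/\log^2n$ the covariance tends to $\exp(-\sqrt{8\lambda}/\pi)$. In the other direction, the conjecture holds for all nonnegative filters. For standard Gaussian filters of any size we prove that the entropy of the layers tends to zero, so that the network is asymptotically uncorrelated with every junta and at least as sensitive as majority. Whether it is noise stable in that case remains open.
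\end{abstract}

\section{Introduction}\label{sec:intro}

This paper asks whether the architecture of a convolutional network can by itself make a classifier robust to input noise. In a network with stride one nothing is downsampled, and neighbouring nodes read almost the same bits. One may hope that so much redundancy protects the output, whatever the weights are.

The question was made precise by Jonasson, Steif and Zetterqvist \cite{JSZ}, using the notions of noise sensitivity and noise stability of \cite{BKS}. A \emph{filter} of size $2k+1$ is a real vector $\theta=(\theta(-k),\dots,\theta(k))$. We always assume that no signed sum of its entries is zero. Given filters $\theta_1,\dots,\theta_n$ and an input $\omega_0=\omega\in\{-1,1\}^\Z$, the network of depth $n$ and stride one is
\begin{equation}\label{eq:net}
\omega_t(i)=\sign\Big(\sum_{j=-k}^k\theta_t(j)\,\omega_{t-1}(i+j)\Big),\qquad f_n(\omega)=\omega_n(0).
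\end{equation}
Thus $f_n$ is an odd Boolean function of $2kn+1$ bits.

For majority filters, it is shown in \cite{JSZ} that stride one gives a noise stable network and that larger strides give noise sensitive ones. The reason for stability is that the output is, with high probability, decided by a bounded number of input bits; in other words it is close to a junta. Corollary 4.1 of \cite{JSZ} asserts stability for random filters of size three under any distribution. For $k\ge2$ the corresponding statement is conjectured in Section 5 there.

We will see that both statements fail. The argument for the corollary uses that a filter of size three expresses a majority or a dictator, up to an overall sign. There are in fact four possibilities besides dictators, namely
\[
\fM=(1,1,1),\qquad \fA=(-1,1,-1),\qquad \fR=(1,1,-1),\qquad \fL=(-1,1,1).
\]
We say that a filter has \emph{type} $\fM$ if it expresses the same function as $\fM$ or $-\fM$, and similarly for the other three. This also makes sense for longer filters, with $\fM,\fA,\fR,\fL$ placed on the three central inputs. For i.i.d.\ filters we write $p_\fM,p_\fA,p_\fR,p_\fL$ for the probabilities of the types. The results of \cite{JSZ} on majority filters are not affected.

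\smallskip

Later work on noise sensitivity of deep models concerns compositions along trees \cite{LM} and fully connected networks with biases \cite{Jon}. We know of no earlier result on noise sensitivity for stride one with weights of both signs. Several of our ingredients are known in other contexts. As cellular automata, $\fR$ and $\fL$ are the elementary rules 212 and 142, whose domain walls follow the traffic rule \cite{Fuks}. The description of that rule by a running minimum is classical \cite{KS,BF}. Signs attached to the minimum of a random walk underlie Warren's noise of splitting \cite{War,Tsi}. In that setting the noise acts on the steps of the walk. Here it acts on $\omega$, and leaves the height modulo $4$, which is what the network reads, unchanged at every site that is not flipped.

\smallskip

Section \ref{sec:notions} recalls the basic notions and proves the criterion for noise sensitivity. The results on networks are the following.
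\begin{itemize}
\item[] {\bf Section \ref{sec:sens}:} Filters whose outer weights have opposite signs. We determine exactly which sequences of such filters give a noise sensitive network. In particular, i.i.d.\ filters of size three with $p_\fM=p_\fA=0<p_\fR+p_\fL$ do so, and this yields counterexamples of every size. For the constant filter $\fR$ we compute the limiting covariance at the critical noise level, which is of order $1/\log^2n$.

\item[] {\bf Section \ref{sec:stable}:} Stable networks. The probability that noise of level $\epsilon$ changes the output is $O(\epsilon)$ for arbitrary nonnegative filters of a fixed size. The same holds for i.i.d.\ filters of size three when exactly one of $p_\fM$ and $p_\fA$ is positive.

\item[] {\bf Section \ref{sec:gauss}:} Filters of any size with $p_\fM p_\fA>0$, such as standard Gaussian ones. Almost surely all Fourier coefficients of $f_n$ tend to zero uniformly, and the probability that the output changes is asymptotically at least $\pi^{-1}\arccos(1-2\epsilon)$.
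\end{itemize}
The last result shows that the mechanism for stability found in \cite{JSZ} is absent at Gaussian initialisation. It does not decide whether that network is noise stable, and we have not been able to settle this.

\section{A criterion for noise sensitivity of odd functions}\label{sec:notions}

Throughout, the bits of $\omega$ are independent and uniform, and $\omega^\epsilon$ is obtained by flipping each of them independently with probability $\epsilon\le1/2$. The input with only bit $i$ flipped is $\omega^{(i)}$. The letter $C$ denotes constants that may change from line to line. A Boolean function depends on finitely many bits and has Fourier coefficients $\hat f(S)=\E[f(\omega)\prod_{i\in S}\omega(i)]$. If $f$ is odd, these vanish unless $|S|$ is odd, and
\begin{equation}\label{eq:fourier}
\Cov(f(\omega),f(\omega^\epsilon))=1-2\Pb(f(\omega)\ne f(\omega^\epsilon))=\sum_S(1-2\epsilon)^{|S|}\hat f(S)^2 .
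\end{equation}

\begin{definition}
The sequence $\{f_n\}$ is \textbf{noise sensitive} if the covariance in \eqref{eq:fourier} tends to $0$ for every fixed $\epsilon>0$. It is \textbf{noise stable} if $\sup_n\Pb(f_n(\omega)\ne f_n(\omega^\epsilon))\to0$ as $\epsilon\to0$.
\end{definition}

For random filters we include the filters in the probability. These are the annealed notions of \cite{JSZ}. As our functions are odd, they are equivalent to the quenched ones \cite[Theorem 2.1]{JSZ}.

Our criterion only looks at bits whose two neighbours disagree.

\begin{definition}
The \textbf{corner influence} of bit $i$ on $f$ is
\[
J_i(f)=\Pb\big(\omega(i-1)\ne\omega(i+1),\ f(\omega^{(i)})\ne f(\omega)\big).
\]
\end{definition}

\begin{theorem}\label{th:criterion}
If the Boolean functions $f_n$ are odd and $\sum_iJ_i(f_n)^{3/2}\to0$, then $\{f_n\}$ is noise sensitive.
\end{theorem}

The proof starts with hypercontractivity, as in \cite{KKL}. The identity that follows is related to the counting of inversions for voter model interfaces \cite{CD}.

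\begin{proof}
Let $f$ be odd, let $\Delta=\sum_iJ_i(f)^{3/2}$, and put
\[
g_i(\omega)=\frac{1-\omega(i-1)\omega(i+1)}2\cdot\frac{f(\omega)-f(\omega^{(i)})}2 .
\]
Then $|g_i|$ is the indicator of an event of probability $J_i(f)$. Write $S_i=S\triangle\{i-1,i+1\}$. For $i\in S$ we have $\hat g_i(S)=(\hat f(S)-\hat f(S_i))/2$. The hypercontractive bound $\sum_{|S|\le D}\hat g(S)^2\le3^D\|g\|_{4/3}^2$ (see \cite[Chapter 9]{OD}) gives, for every integer $D\ge2$,
\begin{equation}\label{eq:hyper}
\sum_{|S|\le D}\sum_{i\in S}\big(\hat f(S)-\hat f(S_i)\big)^2\le4\cdot3^D\Delta .
\end{equation}

Consider the pairs $(S,i)$ with $|S|$ odd and $i\in S$, and give such a pair the sign $s(S,i)=(-1)^{|S\cap(-\infty,i)|}$. The map $(S,i)\mapsto(S_i,i)$ is an involution of these pairs which reverses the sign. Moreover $\sum_{i\in S}s(S,i)=1$, since $|S|$ is odd. Every finitely supported function $u$ on odd sets therefore satisfies
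\begin{equation}\label{eq:flow}
\sum_Su(S)=\frac12\sum_{(S,i)}s(S,i)\big(u(S)-u(S_i)\big).
\end{equation}
Take $u(S)=\phi(S)\hat f(S)^2$ with $\phi(S)=\max(0,\log(D/|S|))$, and write
\[
u(S)-u(S_i)=\phi(S)\big(\hat f(S)^2-\hat f(S_i)^2\big)+\big(\phi(S)-\phi(S_i)\big)\hat f(S_i)^2 .
\]
The sizes of $S$ and $S_i$ are odd and differ by at most two, so $|\phi(S)-\phi(S_i)|\le4/|S_i|$. By the involution and Parseval's identity, the second terms contribute at most $2$ to \eqref{eq:flow}. To the first terms we apply the Cauchy--Schwarz inequality, \eqref{eq:hyper} and
\[
\sum_{|S|\le D}\sum_{i\in S}\big(\hat f(S)+\hat f(S_i)\big)^2\le2D+2(D+2).
\]
The result is
\[
\sum_S\phi(S)\hat f(S)^2\le2+2\log D\,\sqrt{(D+1)3^D\Delta}.
\]
Hence $\limsup_n\sum_{|S|\le D_0}\hat f_n(S)^2\le2/\log(D/D_0)$ whenever $D>D_0$. Let $D\to\infty$ and use \eqref{eq:fourier}.
\end{proof}

\section{Filters with outer weights of opposite signs}\label{sec:sens}

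A filter of size three with $\theta(-1)\theta(1)<0$ is a dictator or has type $\fR$ or $\fL$. Every layer commutes with shifts and with the global change of sign. Dictator layers and overall signs therefore only shift or negate $f_n$, and in the proofs of this section we assume that every filter is $\fR$ or $\fL$.

The \emph{steps} of $\omega$ are $\xi_i=\omega(i-1)\omega(i)$, and they are independent and uniform. A \emph{height function} for $\omega$ is a map $h:\Z\to\Z$ with $h(0)$ even and
\[
h(i)-h(i-1)=\xi_i,\qquad\omega(i)=(-1)^{(h(i)-i)/2}.
\]
It exists and is unique up to adding a multiple of $4$. The neighbours of $i$ disagree exactly when $h$ has a local extremum at $i$. In that case flipping $\omega(i)$ changes $h(i)$ by $2$ and leaves the rest of $h$ alone.

Let $Y_t$ be the number of filters of type $\fR$ minus the number of type $\fL$ among the first $t$, and let
\[
r_n=\max_{0\le t\le n}Y_t-\min_{0\le t\le n}Y_t .
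\]
Put $u_0=h$ and
\[
u_t(i)=\begin{cases}\min\big(u_{t-1}(i-1),u_{t-1}(i+1)\big)&\text{if }\theta_t=\fR,\\ \max\big(u_{t-1}(i-1),u_{t-1}(i+1)\big)&\text{if }\theta_t=\fL.\end{cases}
\]

\begin{lemma}\label{lem:height}
The function $u_t+Y_t$ is a height function for $\omega_t$.
\end{lemma}

\begin{proof}
It suffices to consider one layer. The filter $\fR$ multiplies $\omega(i)$ by $\sign(\xi_i+1-\xi_{i+1})$, so it flips exactly the bits at the local minima of $h$. These are not adjacent, and raising each of them by $2$ gives a height function for the new layer. Its value at $i$ is $\min(h(i-1),h(i+1))+1$. In the same way $\fL$ lowers the local maxima by $2$.
\end{proof}

\subsection{Arbitrary sequences of filters}

The next lemma shows that the corner influences of these networks have the same sum as those of a dictator.

\begin{lemma}\label{lem:total}
We have $\sum_iJ_i(f_n)=1/2$.
\end{lemma}

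\begin{proof}
Let $m_i^-$ and $m_i^+$ be the indicators that $h$ has a local minimum and a local maximum at $i$. When $m_i^-=1$, let $u_n^{(i)}$ be what $u_n$ becomes if $h(i)$ is raised by $2$. Set
\[
d_i(x)=m_i^-\big(u_n^{(i)}(x)-u_n(x)\big).
\]
The map $h\mapsto u_n$ is increasing and commutes with adding constants, and the parity of $u_n(x)$ is deterministic. Hence $d_i(x)\in\{0,2\}$. Flipping $\omega(i)$ exchanges $m_i^-$ and $m_i^+$, so by Lemma \ref{lem:height},
\[
J_i(f_n)=2\Pb(d_i(0)=2)=\E[d_i(0)].
\]
Write $u_n(0)=h(0)+G$, where $G$ depends on finitely many steps. The term $h(0)$ contributes $2\E[m_0^-]=1/2$ to $\sum_i\E[d_i(0)]$. The term $G$ contributes
\[
\sum_i\E\big[(m_i^+-m_i^-)G\big]=\frac12\sum_i\E\big[(\xi_i-\xi_{i+1})G\big],
\]
which telescopes to zero.
\end{proof}

\begin{lemma}\label{lem:max}
If $r_n\ge1$, then $\max_iJ_i(f_n)\le Cr_n^{-1/4}$ for an absolute constant $C$.
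\end{lemma}

\begin{proof}
Write $r=r_n$ and $v_t=\E|u_t(2)-u_t(0)|$. The increments of $u_t$ are stationary, and
\[
|\min(a,b)-\min(b,c)|\le(b-a)_++(b-c)_+ .
\]
Together with the corresponding inequality for maxima, this shows that $v_t$ is nonincreasing. We first prove that $v_n\le C/\sqrt r$.

A \emph{string} is a set of the form $\{x,x+2,\dots,x+2j\}$, possibly infinite. Fix $x$ and $t\le n$, and choose $\rho\in\{r+1,r+2\}$ with the parity of $Y_t$. Suppose that $h\le y$ on $[x-\rho,x+\rho]$. By induction, $u_s\le y$ on the string with endpoints $x\pm(\rho+Y_s)$, which always has at least two sites. For $s=t$ this string contains $x$. Arguing in the same way from below, we get
\begin{equation}\label{eq:sandwich}
\min_{|j-x|\le r+2}h(j)\le u_t(x)\le\max_{|j-x|\le r+2}h(j).
\end{equation}

Suppose that $Y_t-Y_s=r$ for some $s<t\le n$; the case $Y_t-Y_s=-r$ is symmetric. For a given level $y$, consider the maximal strings on which $u\le y$. A layer $\fR$ lengthens each of them by one site and may merge some. A layer $\fL$ shortens each by one site. No new strings are created. At time $t$ they all therefore have at least $r+1$ sites. Consequently there are no $a<b<c$ in $\{0,2,\dots,2r\}$ with $u_t(b)<\min(u_t(a),u_t(c))$. So $u_t$ is unimodal on this set, and its total variation there is at most twice its oscillation. By \eqref{eq:sandwich},
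\[
rv_n\le rv_t\le2\,\E\max_{-r-2\le i,j\le3r+2}|h(i)-h(j)|\le C\sqrt r .
\]

Now write $J_i=J_i(f_n)$. By translation invariance $\E[d_i(2)]=J_{i-2}$, so
\[
|J_i-J_{i-2}|\le\E\big[(m_i^++m_i^-)\,|u_n(2)-u_n(0)|\big]\le v_n .
\]
Lemma \ref{lem:total} gives $1/2\ge\sum_{j\ge0}(J_i-jv_n)_+\ge J_i^2/(2v_n)$, that is $J_i\le\sqrt{v_n}$.
\end{proof}

\begin{theorem}\label{th:sequences}
For each $n$, let $f_n$ be given by any $n$ filters that are dictators or have type $\fR$ or $\fL$. Then $\{f_n\}$ is noise sensitive if and only if $r_n\to\infty$. If $r_n$ is bounded, then $\{f_n\}$ is noise stable.
\end{theorem}

\begin{proof}
By the last two lemmas, $\sum_iJ_i(f_n)^{3/2}\le Cr_n^{-1/8}$. If $r_n\to\infty$, Theorem \ref{th:criterion} applies.

For the rest, let $\mathcal R$ and $\mathcal L$ be the minimum and maximum operations in the definition of $u_t$. They are increasing and $\mathcal L^b\mathcal R^b\le\mathrm{id}\le\mathcal R^b\mathcal L^b$. Hence $\mathcal R^b\mathcal L^b\mathcal R^b=\mathcal R^b$, and likewise with the roles exchanged. So a run of $b$ equal filters which is no longer than either neighbouring run can be deleted, together with $b$ adjacent filters, without changing $f_n$ or increasing $r_n$. When no such run is left, the run lengths first increase and then decrease, and each length occurs at most twice. The depth is then at most $r_n(r_n+1)$. Along any subsequence with $r_n$ bounded, $f_n$ is thus an odd function of boundedly many bits.
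\end{proof}

\begin{corollary}\label{cor:counter}
Let the filters be i.i.d., each being a dictator or of type $\fR$ or $\fL$, and let $p_\fR+p_\fL>0$. Then the network is noise sensitive. This applies to a standard Gaussian filter of size three conditioned on $\theta(-1)\theta(1)<0$. For every $k\ge1$ it applies to all laws carried by a small neighbourhood of $(0,\dots,0,1,1,-1,0,\dots,0)\in\mathbb R^{2k+1}$.
\end{corollary}

\begin{proof}
Almost surely $r_n\to\infty$. Use Theorem \ref{th:sequences} and bounded convergence.
\end{proof}

\noindent{\bf Remark.} For $k\ge2$ one may also insert any number of layers with the filter
\[
\theta(0)=2k-1,\qquad\theta(j)=-1,\quad\theta(-j)=(-1)^{j+1}\quad(1\le j\le k),
\]
which depends on all its $2k+1$ inputs. Such a layer leaves $Y$ unchanged and replaces $u(i)$ by
\[
\max\big(u(i),\ \min(u(i-k),u(i+k))-k+2\big).
\]
This is increasing and commutes with adding constants, so Lemma \ref{lem:total} holds. It changes $u(i)$ only when $u(i-2)=u(i+2)=u(i)+2$, and then to that common value. Hence it does not increase $v_t$, and it only deletes strings with one site from the sets $\{u\le y\}$. The proof of Lemma \ref{lem:max} goes through, and $r_n\to\infty$ still implies noise sensitivity.

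\subsection{The critical noise level}

We now take all filters equal to $\fR$ and determine how much noise is needed.

\begin{theorem}\label{th:limit}
Let $\theta_t=(1,1,-1)$ for all $t$. If $\epsilon_n\log^2n\to\lambda\in[0,\infty]$, then
\[
\lim_{n\to\infty}\Cov\big(f_n(\omega),f_n(\omega^{\epsilon_n})\big)=\exp\Big(-\frac{\sqrt{8\lambda}}{\pi}\Big).
\]
\end{theorem}

By \eqref{eq:fourier} this is a statement about Laplace transforms. If $S$ is drawn with probability $\hat f_n(S)^2$, then $|S|/\log^2n$ converges in law to $2/(\pi N)^2$, where $N$ is standard normal.

Shift the input so that $f_n=\omega_n(n)$. Let $H_m=\frac12\sum_{j=1}^{2m}\xi_j$, a lazy simple random walk, and let $Z$ be the first time in $\{0,\dots,n\}$ at which it attains its minimum. Lemma \ref{lem:height} gives
\begin{equation}\label{eq:argmin}
f_n(\omega)=(-1)^{h(2Z)/2}=(-1)^Z\omega(2Z).
\end{equation}
We will compute the probability that the noise leaves $Z$ in place, and then show that the outputs are almost uncorrelated when it does not.

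Let $\sigma_j$ be random signs, independent of $\xi$ but not necessarily of each other, with $\Pb(\sigma_j=-1)\le\kappa$. Define $H'$ and $Z'$ from the steps $\xi_j\sigma_j$, and put $B=H-H'$. Let $\tau$ and $\tau'$ be the times at which $H$ and $H'$ first hit $-1$. By the ballot theorem,
\begin{equation}\label{eq:ballot}
\Pb(\tau>m,\ H_m+1=x)=\frac{4x}{m+1}\Pb(H_{m+1}=x),\qquad x\ge1 .
\end{equation}
In particular $\Pb(\tau>m)$ is of order $(m+1)^{-1/2}$. For an event $F$ determined by $\sigma$ and $\xi_1,\dots,\xi_{2m}$, let
\[
\Q(F)=\E\big[(H_m+1)\one_{\{\tau>m\}}\one_F\big].
\]
The density is a martingale with mean one, so $\Q$ is a probability that does not depend on the choice of $m$.

\begin{lemma}\label{lem:small}
For $\ell\ge2$ and $F$ as above,
\begin{itemize}
\item[(i)] $\Q(\tau'\le\ell)\le C\sqrt\kappa\log\ell$,
\item[(ii)] $\Pb(F\mid\tau>m)\le C\sqrt{\Q(F)}$,
\item[(iii)] $\Pb(0<|Z-Z'|\le\ell)\le C(\sqrt\kappa\log\ell)^{1/2}$.
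\end{itemize}
\end{lemma}

\begin{proof}
Since $H_{\tau'}+1=B_{\tau'}$, optional stopping gives $\Q(\tau'\le\ell)\le\E\max_{j\le\tau\wedge\ell}|B_j|$. Let $N_j$ be the number of $i\le2j$ with $\sigma_i=-1$. Given $\sigma$, the process $B$ is a martingale with quadratic variation at most $2N$. By Davis' inequality, and then by Jensen's inequality given $\xi$,
\[
\E\max_{j\le\tau\wedge\ell}|B_j|\le C\,\E\sqrt{N_{\tau\wedge\ell}}\le C\sqrt\kappa\,\E\sqrt{\tau\wedge\ell}\le C\sqrt\kappa\log\ell .
\]
This proves (i). Part (ii) follows from the Cauchy--Schwarz inequality, because \eqref{eq:ballot} gives $\E[(H_m+1)^{-1};\tau>m]\le2/(m+1)$.

For $z\ge1$, the event $Z=z$ is the intersection of three independent events:
\begin{equation}\label{eq:three}
H_j\ge H_{z-1}\ \ (0\le j<z),\qquad H_{z-1}=H_z+1,\qquad H_j\ge H_z\ \ (z\le j\le n).
\end{equation}
For $z=0$ only the last one is present. Suppose that $Z=z$ and $0<|Z'-z|\le\ell$. Then one of $\sigma_{2z-1},\sigma_{2z}$ is negative, or $H'$ falls below its starting value within $\ell$ steps when run backwards from $z-1$ or forwards from $z$. Applying (i) and (ii) to these two pieces of the walk gives (iii).
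\end{proof}

Write $\omega^\epsilon(i)=\omega(i)\zeta(i)$. The steps of $\omega^\epsilon$ correspond to $\sigma_j=\zeta(j-1)\zeta(j)$, for which we may take $\kappa=2\epsilon$. From now on $\ell=\lceil e^{\sqrt{\log n}}\rceil$. The next proof uses a Brownian harmonic function for a walk in a cone, in the manner of \cite{DW}.

\begin{lemma}\label{lem:cone}
Let $\sigma_j=\zeta(j-1)\zeta(j)$ and $\epsilon\log^2n\to\lambda\in(0,\infty)$. Uniformly for $n/(2\log n)\le m\le n$,
\[
\Pb(\tau'>m\mid\tau>m)\to e^{-\sqrt{2\lambda}/\pi}.
\]
\end{lemma}

\begin{proof}
Constants may depend on $\lambda$. Let $\beta=\arccos((1-2\epsilon)^2)$, so that $\beta\sim\sqrt{8\epsilon}$. Take unit vectors $e,e'\in\mathbb R^2$ at angle $\beta$ and define $X_m\in\mathbb R^2$ by
\[
\langle X_m,e\rangle=H_m+1,\qquad\langle X_m,e'\rangle=H'_m+1 .
\]
Then $\tau\wedge\tau'$ is the exit time of $X$ from the cone $K=\{x:\langle x,e\rangle>0,\ \langle x,e'\rangle>0\}$, which has opening $\pi-\beta$. Put $\gamma=\beta/(\pi-\beta)$, so that $\gamma\log n\to\sqrt{8\lambda}/\pi$. Let
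\[
U(x)=|x|^{1+\gamma}\sin((1+\gamma)\varphi)\quad\text{on }K,\qquad U=0\quad\text{off }K,
\]
where the polar angle $\varphi$ is measured from the boundary ray orthogonal to $e$. This function is continuous, and harmonic in $K$. On the disc $|x|\le n^2$ we have $|x|^\gamma\le C$. There $U$ is $C$-Lipschitz and
\begin{equation}\label{eq:U}
\big|U(x)-|x|^\gamma\langle x,e\rangle\big|\le C\gamma|x|,\qquad x\in K.
\end{equation}
Note that $|X_m|\le Cm\log n$ for $m\ge1$. Define $a_m=\E[U(X_m);\tau\wedge\tau'>m]$.

We first show that $a_m$ is almost constant. Let $\ell\le m\le m'\le\min(2m,n)$ and condition on $\xi_j$ and $\zeta(j)$ for $j\le2m$. Given $\zeta$, the processes $H+H'$ and $H-H'$ are independent simple random walks, run with the clocks $2j-N_j$ and $N_j$. The mean speeds of these clocks are $1\pm\cos\beta$. Embed the two walks after time $m$ in independent Brownian motions $b_+$ and $b_-$ by Skorokhod's construction. The equations $\langle W_s,e\pm e'\rangle=b_\pm((1\pm\cos\beta)s)$ define an isotropic planar Brownian motion $W$.

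Outside an event of probability $O(m^{-2})$ the following holds during the next $m$ steps. The clocks and the embedding times stay within $m^{0.55}$ of their means (the $\sigma_j$ are $1$-dependent), and $b_\pm$ move by at most $m^{0.3}$ in time $3m^{0.55}$. Passing to $X$ multiplies errors by $O(1/\beta)=m^{o(1)}$. So, for large $n$ and outside that event,
\[
\sup_{0\le s\le m}\big|X_{m+\lfloor s\rfloor}-X_m-W_s\big|\le m^{1/3}.
\]
Let $v$ be the vector of length $2m^{1/3}$ along the axis of $K$. When the last bound holds, the walk stays in $K$ if $X_m-v+W$ does, and only if $X_m+v+W$ does. Along a Brownian motion killed on leaving $K$, the function $U$ is a martingale. The exceptional event contributes $O(\log n)=o(m^{1/3})$ to the expectations, by the Cauchy--Schwarz inequality. By the Lipschitz bound, the conditional expectation of $U(X_{m'})\one_{\{\tau\wedge\tau'>m'\}}$ is thus $U(X_m)+O(m^{1/3})$ on $\{\tau\wedge\tau'>m\}$. Hence
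\[
|a_{m'}-a_m|\le Cm^{1/3}\,\Pb(\tau>m)\le Cm^{-1/6}.
\]
Summing over dyadic scales gives $a_m=a_\ell+o(1)$ uniformly for $\ell\le m\le n$.

Next we express $a_m$ through $\Q$. Given $\xi$, the variable $B_m=\sum_{j\le2m}\xi_j\one_{\{\sigma_j=-1\}}$ has mean $4\epsilon(1-\epsilon)H_m$ and variance at most $C\epsilon m$. Since $|X_m|\le C(|H_m+1|+|B_m|/\beta)$, it follows that
\[
\E\big[|X_m|\,\big|\,\xi\big]\le C(|H_m|+\sqrt m).
\]
By \eqref{eq:ballot} we get $\E[|X_m|;\tau>m]\le C$ and $\E_\Q|X_m|\le C\sqrt m$. Also $\Q(|X_m|\le\delta\sqrt m)\le C\delta$, as $|X_m|\ge H_m+1$. So the bounded variable $|X_m|^\gamma-m^{\gamma/2}$ tends to zero in $\Q$-probability. With \eqref{eq:U} this gives
\[
a_m=m^{\gamma/2}\,\Q(\tau'>m)+o(1),\qquad\ell\le m\le n.
\]
For $m=\ell$ the right hand side tends to $1$, by Lemma \ref{lem:small}(i). We conclude that
\begin{equation}\label{eq:Q}
\Q(\tau'>m)=m^{-\gamma/2}+o(1)\qquad\text{uniformly for }\ell\le m\le n .
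\end{equation}

Finally let $m$ be as in the statement and $m_0=\lfloor m/\log n\rfloor$. By \eqref{eq:Q}, both $\Q(\tau'>m_0)$ and $\Q(\tau'>m)$ tend to $e^{-\sqrt{2\lambda}/\pi}$. Lemma \ref{lem:small}(ii) then gives $\Pb(m_0<\tau'\le m\mid\tau>m)\to0$. On events determined by time $m_0$, the reflection principle shows that the density of $\Pb(\,\cdot\mid\tau>m)$ with respect to $\Q$ is
\[
\frac{\Pb(-x<H_{m-m_0}\le x)}{x\,\Pb(-1<H_m\le1)},\qquad\text{evaluated at }x=H_{m_0}+1 .
\]
Under $\Q$ we have $x=o(\sqrt m)$ in probability, so by the local limit theorem this density tends to $1$ in probability. The two measures are therefore close in total variation on such events, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:limit}]
The covariance is decreasing in $\epsilon$, so we may assume that $0<\lambda<\infty$. Let $Z'$ be the location of the minimum for $\omega^\epsilon$. By \eqref{eq:argmin},
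\begin{equation}\label{eq:product}
f_n(\omega)f_n(\omega^\epsilon)=(-1)^{Z+Z'}\zeta(2Z')\prod_{j\in I}\xi_j,
\end{equation}
where $I$ indexes the $2|Z-Z'|$ steps between $2Z$ and $2Z'$. We split the expectation according to $|Z-Z'|$.

By \eqref{eq:three}, $\Pb(Z=z)\le C((z+1)(n-z+1))^{-1/2}$. So with probability tending to one, $Z$ is at distance at least $n/\log n$ from both $0$ and $n$. The first and last events in \eqref{eq:three}, taken for both $H$ and $H'$, involve disjoint parts of $\xi$ and of $\zeta$. Writing $q(m)=\Pb(\tau'>m\mid\tau>m)$, we get
\[
\Pb(Z'=z\mid Z=z)=q(z-1)q(n-z)+O(\epsilon).
\]
Lemma \ref{lem:cone} gives $\Pb(Z=Z')\to e^{-\sqrt{8\lambda}/\pi}$. On this event \eqref{eq:product} equals $\zeta(2Z)$, and $\Pb(\zeta(2Z)=-1)=\epsilon$.

The event $0<|Z-Z'|\le\ell$ has probability $o(1)$ by Lemma \ref{lem:small}(iii).

It remains to show that $\E[V]\to0$, where $V=V(\xi,\zeta)$ is \eqref{eq:product} times $\one_{\{|Z-Z'|>\ell\}}$. Let $\tilde\sigma_j$ be new independent signs with $\Pb(\tilde\sigma_j=-1)=\ell^{-1/2}$. The pair $(\xi\tilde\sigma,\zeta)$ has the same law as $(\xi,\zeta)$. Apply Lemma \ref{lem:small}(iii), with $n$ in place of $\ell$, to each of the uniform sequences $\xi$ and $\xi\sigma$. Since $\ell^{-1/4}\log n\to0$, multiplication by $\tilde\sigma$ changes neither $Z$ nor $Z'$ with probability $1-o(1)$. In that case it multiplies $V$ by $\prod_{j\in I}\tilde\sigma_j$. Therefore
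\[
|\E[V]|=\Big|\E\Big[V\prod_{j\in I}\tilde\sigma_j\Big]\Big|+o(1)\le(1-2\ell^{-1/2})^{2\ell}+o(1)\to0 .\qedhere
\]
\end{proof}

\section{Noise stable networks}\label{sec:stable}

The counterexamples need weights of both signs. The first part of the next theorem proves the conjecture of \cite{JSZ} for nonnegative weights, by a moving version of the barrier argument used there. The second part shows that, for size three, an occasional majority layer restores stability to the networks of Section \ref{sec:sens}.

\begin{theorem}\label{th:stable}
In each of the following cases $\sup_n\Pb(f_n(\omega)\ne f_n(\omega^\epsilon))\le C\epsilon$, and so the network is noise stable.
\begin{itemize}
\item[(i)] The filters are nonnegative, of size $2k+1$, and otherwise arbitrary. Here $C$ depends only on $k$.
\item[(ii)] The filters are i.i.d.\ of size three, and exactly one of $p_\fM$ and $p_\fA$ is positive. Here $C$ depends only on that probability.
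\end{itemize}
\end{theorem}

\begin{proof}
A nonnegative filter maps the configuration that is $-1$ on $(-\infty,0)$ and $1$ on $[0,\infty)$ to its translate by some $s\in[-k,k]$. Being odd, it translates the opposite configuration by the same $s$. Let $I$ be an interval of $2k$ sites. No window of the filter reaches outside $I$ on both sides. So the configuration that is $1$ exactly on $I$ is mapped to one that is $1$ on $I+s$. By monotonicity and oddness, every configuration that is constant on $I$ is mapped to one with the same constant value on $I+s$.

Suppose that two configurations agree on an interval $W$, and are constant on its first $2k$ sites and on its last $2k$ sites. After one layer the same holds for $W+s$, since the nodes between the two translated blocks only read bits in $W$. Let $s_1,\dots,s_n$ be the translations of the layers. Divide the sites on each side of $-\sum_ts_t$ into blocks of length $2k$, and let $W$ be spanned by the nearest block on each side on which $\omega$ is constant. The output can change only if a bit in $W$ is flipped. As $\E|W|$ is finite and depends only on $k$, this proves (i).

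\smallskip

For (ii), multiplying all layers by $(-1)^i$ exchanges $\fM$ with $\fA$ and $\fR$ with $\fL$. We may thus assume that $p_\fM>0=p_\fA$. Unless their three inputs alternate in sign, $\fR$, $\fM$ and $\fL$ copy the left, middle and right input respectively. If the inputs alternate, they output the opposite of that bit. Starting at $x_n=0$, let $x_{t-1}$ be the input position that layer $t$ copies at $x_t$ in this sense, or the position that it selects if it is a dictator. These positions depend only on the filters. Let $F_t$ be the event that layer $t$ is not a dictator and $\omega_{t-1}$ alternates on $\{x_t-1,x_t,x_t+1\}$. Up to a sign determined by the filters,
\begin{equation}\label{eq:path}
f_n(\omega)=\omega(x_0)\prod_{t=1}^n(1-2\cdot\one_{F_t}).
\end{equation}

Now consider maximal runs of negative steps. The filter $\fM$ removes both ends of every such run of length at least two and changes nothing else. The filter $\fR$ moves the last step of every run one place to the right. So each run loses one step and gains at most one, and the maximal length does not grow. The same holds for $\fL$ and for dictators.

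Given the filters, $F_t$ depends on $2t$ consecutive steps of $\omega$, and we may take all other steps to be positive. If $m$ of the first $t-1$ filters have type $\fM$, then $F_t$ requires a negative run of length at least $2m+2$ among these steps. Hence
\[
\Pb(F_t)\le2t\,\E[4^{-m}]=2t(1-3p_\fM/4)^{t-1}.
\]
The indicator of $F_t$ differs between $\omega$ and $\omega^\epsilon$ with probability at most $2(2t+1)\epsilon\,\Pb(F_t)$. Summing over $t$ in \eqref{eq:path} proves (ii).
\end{proof}

\section{Gaussian filters}\label{sec:gauss}

Apart from networks of dictators, the i.i.d.\ laws of size three that remain are those with $p_\fM p_\fA>0$. This condition holds for standard Gaussian filters of every size. We show that it makes the network lose the information in its input, whichever other filters occur.

Write $\ent(\mu)$ for the entropy per site of a shift invariant law $\mu$, with natural logarithms. Recall that it is upper semicontinuous in the weak topology and cannot be increased by a layer. Layers are odd, so they act on sequences of steps, and a process has the same entropy as its steps. As noted above, $\fM$ removes both ends of each negative run of length at least two. The filter $\fA$ does the same to positive runs.

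\begin{lemma}\label{lem:word}
For every shift invariant law $\mu$ of the steps and every $\delta>0$, there is a finite composition $w$ of layers $\fM$ and $\fA$ with $\ent(w\mu)<\delta$.
\end{lemma}

\begin{proof}
Let $\mathcal O$ be the weak closure of the set of all $w\mu$. By upper semicontinuity it suffices to find a law of zero entropy in $\mathcal O$.

Under a shift invariant law, almost every sequence is either constant or has only finite runs. The pointwise limit $\fM^\infty=\lim_b\fM^b$ fixes the constant sequences. In the others it deletes the negative runs of even length and shrinks those of odd length to their midpoints. The limit $\fA^\infty$ acts likewise on positive runs. The compact set $\mathcal O$ is invariant under $\fM$ and $\fA$, and hence under $\fM^\infty$ and $\fA^\infty$.

Choose $\nu\in\mathcal O$ minimising $\nu(\xi_0\ne\xi_1)$, the density of finite runs, and let $\nu_m=(\fM^\infty\fA^\infty)^m\fM^\infty\nu$. None of these operations creates runs. By minimality, almost surely none of them deletes a run either. A nonconstant sequence under $\nu_0$ has isolated negative steps, at positions $\dots<x_0<x_1<\dots$. Each further operation replaces the isolated steps by the midpoints between them. So if $g_j=x_{j+1}-x_j$, the gaps between negative steps under $\nu_m$ are
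\[
g^{(m)}_j=\sum_i\pi_m(i)\,g_{j+i},\qquad\pi_m(i)=4^{-m}\binom{2m}{m+i}.
\]
These are integers, and
\[
|g^{(m)}_{j+1}-g^{(m)}_j|\le\sum_i|\pi_m(i)-\pi_m(i-1)|\,g_{j+i}.
\]
Sum over the $j$ with $x_j\in[0,N]$, divide by $N$ and let $N\to\infty$. We find that under $\nu_m$, the density of negative steps whose two adjacent gaps differ is at most $\sum_i|\pi_m(i)-\pi_m(i-1)|=2\pi_m(0)$. This tends to zero.

For two given unequal lengths, having gaps of those lengths around the origin is a cylinder event. Under any weak limit point of $\nu_m$, the negative steps are therefore absent or equally spaced. Such a limit belongs to $\mathcal O$ and is carried by countably many periodic sequences, so its entropy is zero.
\end{proof}

We will also use the form of the Majority is Stablest theorem \cite{MOO} in which small influences are replaced by small Fourier coefficients; see \cite{Jones,Mos}. It says that for all $\epsilon\in(0,1/2)$ and $\delta>0$ there is an $\alpha>0$ such that every Boolean function with $\max_S|\hat f(S)|\le\alpha$ satisfies
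\begin{equation}\label{eq:MIS}
\Pb(f(\omega)\ne f(\omega^\epsilon))\ge\frac1\pi\arccos(1-2\epsilon)-\delta .
\end{equation}

\begin{theorem}\label{th:gauss}
Let $\Theta=(\theta_1,\theta_2,\dots)$ be i.i.d.\ filters of size $2k+1$ with $p_\fM p_\fA>0$, for instance standard Gaussian ones. Let $\mu_n$ be the law of $\omega_n$ given $\Theta$. Then almost surely
\begin{itemize}
\item[(i)] $\ent(\mu_n)\to0$,
\item[(ii)] $\max_S|\hat f_n(S)|\to0$,
\item[(iii)] $\liminf_n\Pb(f_n(\omega)\ne f_n(\omega^\epsilon)\mid\Theta)\ge\pi^{-1}\arccos(1-2\epsilon)$ for every $\epsilon\in(0,1/2)$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $\delta>0$. By Lemma \ref{lem:word}, the open sets $\{\mu:\ent(w\mu)<\delta\}$ cover the compact set of shift invariant laws, so finitely many $w$ suffice. Hence there are $N$ and $c>0$ such that, whatever the earlier filters were, the next $N$ layers bring the entropy below $\delta$ with probability at least $c$. This happens eventually, and the entropy never increases again. That proves (i).

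For a nonempty finite $S$, the variables $\chi_i=\prod_{j\in S}\omega(i+j)$ are independent and uniform, since each contains a bit that is absent from the earlier ones. Condition on $\Theta$ and write $\mathrm I$ for mutual information. By this independence and Pinsker's inequality,
\[
\mathrm I\big(\chi_1,\dots,\chi_N;\ \omega_n(1),\dots,\omega_n(N)\big)\ge\sum_{i=1}^N\mathrm I\big(\chi_i;\omega_n(i)\big)\ge\frac N2\hat f_n(S)^2 .
\]
The left hand side is at most the entropy of $(\omega_n(1),\dots,\omega_n(N))$. Letting $N\to\infty$ gives $\hat f_n(S)^2\le2\,\ent(\mu_n)$. As $\hat f_n(\emptyset)=0$, this proves (ii). Part (iii) follows from \eqref{eq:MIS}.
\end{proof}

By (ii), the correlation of $f_n$ with any function of boundedly many bits tends to zero, even if the bits are chosen after seeing the weights. The bound in (iii) is of order $\sqrt\epsilon$, in contrast with the order $\epsilon$ in Theorem \ref{th:stable}.

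\section{Open problems and research directions}

With stride one, the response to noise depends on the signs of the weights and on which filters are combined. The following questions remain.

\begin{itemize}
\item Is the network with i.i.d.\ standard Gaussian filters noise sensitive? We expect that it is, but Theorem \ref{th:gauss} does not even exclude noise stability. What has to be ruled out is that the output behaves like a weighted majority of a growing number of bits.

\item The simplest undecided case is a random mixture of $\fM$ and $\fA$. Each of these gives a stable network on its own. Together they take midpoints of gaps and delete runs according to their parity, which suggests sensitivity.

\item We have only treated the network \eqref{eq:net}. Does Theorem \ref{th:sequences} have an analogue for the cyclic networks of \cite{JSZ}, where the output is the majority of the last layer?

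\item The proof of Theorem \ref{th:stable}(i) is one-dimensional. What happens for random nonnegative filters on $\Z^2$, the natural setting for images?
\end{itemize}

\end{document}
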